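# A short proof that undirected Partial Multicut is polynomial-time solvable when $tw(G+\bar H)$ is bounded

Claude

*Autonomous unpublished manuscript*

**Abstract**

Given an undirected edge-weighted graph $G$ on $n$ vertices and a demand graph $H$, the Partial Multicut problem asks for a lightest set of edges whose removal separates at least a prescribed number of the pairs adjacent in $H$. Bentz and Le Bodic proved that it is solvable in time $O(n^{2k+7})$ for each fixed value $k$ of the treewidth $tw(G+\bar H)$. We give a short proof of this theorem, with the same bound. The algorithm repeats a single operation, and its correctness follows from one counting identity. This identity also yields their results for $tw(G+H)$: Partial Multicut is FPT w.r.t. this parameter and, when it is bounded, the version with profits has a pseudopolynomial-time algorithm and an FPTAS. In addition, we show that, w.r.t. $tw(G+\bar H)$, Multicut is FPT and edge-weighted Partial Multicut is **W[1]**-hard.

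*Keywords:* partial multicut, treewidth, representative solutions

## 1. Introduction

Cut problems measure how many links of a network must fail before its users can no longer communicate. Some of them are hard even in trees, so efficient algorithms have to exploit the structure of the demands as well as that of the network.

An instance of the Multicut problem (MC) consists of an undirected graph $G=(V,E)$ with $n$ vertices and $m\ge 1$ edges, weights $w:E\to\mathbb Z^+$, and a *demand graph* $H=(V_H,S)$ on a set $V_H\subseteq V$ of *terminals*. The goal is to separate every pair in $S$ by removing edges of minimum total weight. In Partial Multicut (PMC), it is enough to separate $P$ pairs, for a given $P\le |S|$. In Generalized Partial Multicut (GPMC), the pairs carry profits $p:S\to\mathbb Z^+$, and the separated pairs must have total profit at least $P$, where $P\le p(S)$. We write $\bar H$ for the complement of $H$ on $V_H$, and $+$ for the union of graphs.

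MC is **APX**-hard in stars [7]. It is FPT w.r.t. $tw(G+H)$ [8, 13], and polynomial-time solvable when $H$ is complete and $tw(G)$ is bounded [6]. Bentz and Le Bodic [2] extended both positive results to PMC. Their main theorem, for our purposes, is that PMC is polynomial-time solvable when $tw(G+\bar H)$ is bounded [2, Theorem 12].

Their proof is the only one we know of. It encodes components by reusable colors, and bounds the number of colors by two lemmas on chromatic numbers and minors. It then gives a recurrence for each type of node in a nice tree decomposition. The delicate part is a signed counter: edges of $\bar H$ are subtracted as vertices are forgotten, and a binomial term is added once a whole component has been forgotten.

We avoid all of these steps. Our algorithm stores actual sets of edges, forms their unions with no compatibility condition, and discards redundant ones. The data used to detect redundancy are computed directly from each set, so there are no update rules to state or verify. What remains to be proved is one exchange property (Lemma 2). Table 1 lists its consequences, together with a complementary hardness result. We do not revisit the hardness results of [2].

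| Parameter | MC | PMC | GPMC |
|---|---|---|---|
| $tw(G+\bar H)$ | **FPT**$^*$ (Sec. 2.2) | **P** if bounded (Sec. 2.1); **W[1]**-hard$^*$ (Sec. 2.2) | **APX**-hard even if bounded [2] |
| $tw(G+H)$ | **FPT** [8, 13] | **FPT** (Sec. 3.1) | Pseudopolynomial and **FPTAS** if bounded (Sec. 3.1 and 3.2) |

Table 1: Results for undirected edge-weighted graphs. The starred entries answer a question of [2]. The other results proved here are due to [2].

Several ingredients come from earlier work. The data that we record (a partition of a bag, terminal counts, and a count of pairs) are essentially those of [2], and Addis, Di Summa and Grosso [1] used component sizes similarly for critical nodes. Keeping a best partial solution of each kind is a classical method [4]. We use it in the form of representative sets, as in [3]. Lemma 1 adapts the usual passage from tree decompositions to branch decompositions [14].

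It remains to fix our terminology on treewidth. A *tree decomposition* of a graph $K$ is a tree $T$ with a *bag* $X_i\subseteq V(K)$ at each node $i$, such that:

1. the two ends of any edge of $K$ lie together in some bag;
2. the nodes whose bags contain a given vertex form a nonempty subtree.

Its *width* is $\max_i|X_i|-1$, and $tw(K)$ is the least possible width. If $K$ has $n$ vertices and treewidth $k$, a decomposition of width $k$ can be found in time $f(k)\,n$ for a computable function $f$ [5]. We also use the elementary facts that such a graph has at most $kn$ edges and no clique on $k+2$ vertices.

## 2. (P)MC when $tw(G+\bar H)$ is bounded

Throughout this section, $K=G+\bar H$ and $k=tw(K)$. Section 2.1 contains the whole proof of the main theorem. Section 2.2 examines the dependence on $k$.

### 2.1. Solving PMC in polynomial time

We describe a solution by the edges that it *keeps*. Any set $Z$ of pairs of vertices is viewed as a graph on $V$. Let $V(Z)$ be the set of ends of its edges, and let $q(Z)$ be the number of pairs of $S$ that it connects. Adding edges cannot decrease $q$. Call $Z\subseteq E$ *feasible* if $q(Z)\le |S|-P$. Then PMC asks for a heaviest feasible set.

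*Order of the merges.* A set $X\subseteq V$ is a *separator* for $D\subseteq E$ if $V(D)\setminus X$ and $V(E\setminus D)\setminus X$ are disjoint and no edge of $K$ joins them. We start with $E$ divided into single edges, called *pieces*. A *merge* replaces two pieces by their union.

**Lemma 1.** *Given a tree decomposition of $K$, we can obtain $E$ by $m-1$ merges so that each piece created has a bag as a separator.*

*Proof.* Root the tree $T$, and assign each edge of $G$ to one node whose bag contains its ends. Visit the nodes, children first. At node $i$, merge the pieces assigned to the subtree rooted at $i$, two at a time, until at most one is left.

A piece $D$ created at $i$ contains all or none of the edges assigned to any given component of $T-i$. Let $u\in V(D)\setminus X_i$ and $v\in V(E\setminus D)\setminus X_i$. The bags containing $u$ lie in a single component of $T-i$, to which an edge of $D$ is assigned. Those containing $v$ lie in a single component, to which an edge of $E\setminus D$ is assigned. These components differ, so no bag contains both vertices. Hence $u\ne v$, and $uv$ is not an edge of $K$. □

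*Signatures.* Let $X$ be a separator for $D$. We identify a partition $\pi$ of $X$ with the edge set that makes each of its classes a clique. An edge set $F$ *respects* $\pi$ if no path of $F$ joins two different classes. For a class $C$, let $F(C)$ be the set of vertices outside $X$ that $F$ connects to $C$. If $F\subseteq D$ respects $\pi$, its *$\pi$-signature* is

$$\Big(\pi,\ \ q(F\cup\pi),\ \ \big(|F(C)\cap V_H|\big)_{C\text{ class of }\pi}\Big).$$

Thus $F$ has one signature for each partition that it respects.

**Lemma 2.** *Let $F\subseteq D$ and $R\subseteq E\setminus D$, and let $\pi$ be the partition of $X$ induced by the components of $F\cup R$. Then $F$ respects $\pi$, and every $F'\subseteq D$ with the same $\pi$-signature as $F$ satisfies $q(F'\cup R)\le q(F\cup R)$.*

*Proof.* By the choice of $\pi$, both $F$ and $R$ respect $\pi$, and $q(F\cup R\cup\pi)=q(F\cup R)$.

Consider any $A\subseteq D$ that respects $\pi$. No vertex outside $X$ is incident to both $A$ and $R$. Hence the sets $C\cup A(C)\cup R(C)$, one for each class $C$, are disjoint and connected in $A\cup R\cup\pi$, and no edge of this graph leaves them. They are therefore its components meeting $X$. Its other nontrivial components are exactly those of $A$ and those of $R$ that avoid $X$. Counting the pairs of $S$ in each component gives

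$$q(A\cup R\cup\pi)=q(A\cup\pi)+q(R\cup\pi)-q(\pi)+\sum_C e_H\big(A(C),R(C)\big),\tag{1}$$

where $e_H(U,W)$ counts the pairs of $S$ between $U$ and $W$. The term $-q(\pi)$ corrects for the pairs inside a class, which are counted twice.

Since $X$ is a separator, no edge of $\bar H$ joins $A(C)$ to $R(C)$. Thus

$$e_H\big(A(C),R(C)\big)=|A(C)\cap V_H|\cdot|R(C)\cap V_H|,$$

and the right-hand side of (1) depends on $A$ only through its $\pi$-signature. Taking $A=F'$ and $A=F$, we obtain

$$q(F'\cup R)\le q(F'\cup R\cup\pi)=q(F\cup R\cup\pi)=q(F\cup R).\qquad\square$$

The algorithm maintains a list $L(D)$ of subsets of each piece $D$.

**Algorithm 1** Merging and pruning

1. Set $L(\{e\})=\{\emptyset,\{e\}\}$ for each $e\in E$.
2. For each merge $D=D_1\cup D_2$ of Lemma 1, form all unions $F_1\cup F_2$ with $F_1\in L(D_1)$ and $F_2\in L(D_2)$. For each signature that occurs, put one heaviest union with that signature in $L(D)$.
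3. Take a heaviest feasible set $Z\in L(E)$, and return the cut $E\setminus Z$.

*Proof of correctness.* We show that, at every stage, some optimal set $Z$ satisfies $Z\cap D\in L(D)$ for all current pieces $D$. Initially, any optimal set does.

When $D$ is created, $F=Z\cap D$ is one of the unions formed in Step 2. Let $R=Z\setminus D$, and take $\pi$ as in Lemma 2. The list $L(D)$ contains a set $F'$ with the same $\pi$-signature as $F$ and with $w(F')\ge w(F)$. By Lemma 2, $F'\cup R$ is feasible, and hence optimal. It agrees with $Z$ on all other pieces, so it can replace $Z$. At the end, $L(E)$ contains an optimal set.

*Running time.* Let $k$ be fixed, and count operations on weights at unit cost. If $|D|=d$ and $F\subseteq D$, then $F\cup\pi$ has $O(d)$ nonisolated vertices. A signature thus consists of one of $O(1)$ partitions, one integer in a range of size $O(d^2)$, and at most $k+1$ integers in a range of size $O(d)$. Hence $|L(D)|=O(d^{k+3})$. Signatures are computed by finding connected components, so the algorithm is polynomial.

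For the precise bound, note that the signatures of a union take $O(n)$ time to compute. Indeed, $K$ has $O(n)$ edges, and the number of pairs of $S$ in a component with $t$ terminals is $\binom t2$ minus the number of edges of $\bar H$ in it. Merging pieces of sizes $d_1$ and $d_2$ produces $O((d_1d_2)^{k+3})$ unions. Any two edges are brought together exactly once, so the products $d_1d_2$ sum to $\binom m2=O(n^2)$. There are therefore $O(n^{2k+6})$ unions in all. We have proved:

**Theorem 3** ([2, Theorem 12])**.** *For every fixed $k$, PMC in undirected graphs with $tw(G+\bar H)\le k$ can be solved in time $O(n^{2k+7})$.*

### 2.2. Dependence on the parameter

Bentz and Le Bodic asked whether FPT algorithms w.r.t. $tw(G+\bar H)$ can be ruled out for MC and PMC. The answer differs for the two problems.

For MC, feasibility means $q(Z)=0$. The signature used in the proof of correctness then satisfies $q(F\cup\pi)\le q(Z\cup\pi)=0$, so Step 2 may ignore all signatures with a nonzero second entry. In each remaining signature, the terminals of $F(C)$ form a clique of $\bar H$, so there are at most $k+1$ of them. Each list thus has at most $(k+1)^{k+1}(k+2)^{k+1}$ members, which gives:

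**Corollary 1.** *MC in undirected graphs is FPT w.r.t. $tw(G+\bar H)$.*

For PMC we use Unary Bin Packing: can items of sizes $s_1,\dots,s_N$ be packed into $b$ bins of capacity $B$, all numbers being written in unary? This problem is **W[1]**-hard w.r.t. $b$ [11]. As in the reductions for critical nodes in [9, 12], a bound on the number of connected pairs will force components to have equal sizes.

**Proposition 1.** *PMC with polynomially bounded edge weights is **W[1]**-hard w.r.t. $tw(G+\bar H)$, even if $H$ is complete.*

*Proof.* After discarding trivial instances and adding unit items, we may assume that $b\ge2$ and $\sum_i s_i=bB$. Join each of $N$ item vertices to each of $b$ bin vertices by an edge of weight 1. Attach $s_i$ leaves to item $i$ and $M=2bB$ leaves to each bin, by edges of weight $bN$. Let $H$ be complete on these leaves, so that $tw(G+\bar H)=tw(G)\le b$. Choose $P$ so that feasibility means $q(Z)\le b\binom{M+B}2$.

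A packing gives a feasible cut of weight $(b-1)N$: detach each item from all bins but its own. Conversely, a feasible cut of at most this weight keeps all leaf edges and at least $N$ unit edges. It leaves no two bins connected, since otherwise

$$q(Z)\ge b\binom M2+M^2>b\binom M2+bMB+b\binom B2=b\binom{M+B}2.$$

Hence each item stays attached to exactly one bin. The resulting loads $\ell_j$ sum to $bB$ and satisfy $\sum_j\binom{M+\ell_j}2\le b\binom{M+B}2$. By strict convexity, they all equal $B$. □

## 3. (G)PMC when $tw(G+H)$ is bounded

We now derive the other algorithmic theorems of [2], without trying to match their running times. Let $K=G+H$ and $k=tw(K)$. Let $q$ and $e_H$ add up profits instead of counting pairs, so that $Z$ is feasible when $q(Z)\le p(S)-P$.

Lemma 1 and identity (1) hold with the same proofs. This time the sum in (1) vanishes, since no edge of $H$ joins $A(C)$ to $R(C)$. Therefore, with $F,R,\pi$ as in Lemma 2, every $F'\subseteq D$ that respects $\pi$ satisfies

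$$q(F'\cup\pi)\le q(F\cup\pi)\ \Longrightarrow\ q(F'\cup R)\le q(F\cup R).\tag{2}$$

### 3.1. An exact algorithm

By (2), Algorithm 1 remains correct with the shorter signatures $(\pi,q(F\cup\pi))$. There are at most $(k+1)^{k+1}(p(S)+1)$ of these, and $p(S)\le n^2$ for PMC. Hence:

**Theorem 4** ([2, Theorems 5 and 6])**.** *In undirected graphs, PMC is FPT w.r.t. $tw(G+H)$, and GPMC is solvable in pseudopolynomial time when $tw(G+H)$ is bounded.*

### 3.2. An approximation scheme

We use the classical technique of trimming the state space [10, 15]. Let $0<\epsilon\le1$ and $\delta=\epsilon/(2m)$. Define the *level* of $F\subseteq D$ as $\lfloor\log_{1+\delta}w(D\setminus F)\rfloor$, or as $-1$ if $F=D$. Change Step 2 as follows: for each $\pi$ and each level, among the unions of that level that respect $\pi$, keep one that minimizes $q(F\cup\pi)$.

In the proof of correctness, replace $F$ by the set $F'$ kept for $\pi$ and the level of $F$. Then $F'\cup R$ is feasible by (2), and $w(D\setminus F')\le(1+\delta)\,w(D\setminus F)$. Each merge thus multiplies the weight of the cut $E\setminus Z$ by at most $1+\delta$. The final ratio is at most $(1+\delta)^m\le e^{\epsilon/2}\le1+\epsilon$. For fixed $k$, each list has $O(m\epsilon^{-1}\log(2w(E)))$ members. This proves:

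**Theorem 5** ([2, Theorem 8])**.** *GPMC in undirected graphs with bounded $tw(G+H)$ admits an FPTAS.*

## 4. Conclusion and open problems

We close with two remarks and a question:

- The tractable cases of [2] all follow from identity (1). Its last term is zero for a separator of $G+H$, and is determined by terminal counts for a separator of $G+\bar H$.
- For MC these counts are bounded in terms of $k=tw(G+\bar H)$, which gives an FPT algorithm. For edge-weighted PMC, no such algorithm exists unless **FPT** = **W[1]**.
- Can PMC with arbitrary edge weights be solved in time $f(k)\,n^{k+O(1)}$ for this parameter?
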